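# THE LIMITS OF TUNING PARAMETER SELECTION FOR STRONGLY CORRELATED GAUSSIAN GRAPHICAL MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A rule for tuning a penalized likelihood can succeed only if some value of the tuning parameter gives a good graph. We prove that no such value need exist, even for the standard benchmark whose inverse covariance matrix is tridiagonal with entries 1 and 0.5. With $p$ variables and $n=p^\alpha$ observations, $0<\alpha<1$, every graphical LASSO solution either misses almost all true edges or has polynomially large average degree. The same holds for the reweighted SCAD algorithm started from the LASSO. A version for standardized data covers a class of Markov random fields. The boundary $\alpha=1$ is sharp. Above it a nearly sparse solution exists, but for $\alpha>2$ the Bayesian information criterion (BIC) selects $p^{3/2+o(1)}$ edges. Up to logarithms, exact recovery requires $p^2$ observations with SCAD and $p^4$ with the usual adaptive LASSO, under the best possible tuning.

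*Key words and phrases:* Adaptive LASSO; BIC; False discoveries; Gaussian graphical model; Graphical LASSO; Phase transition; SCAD.

## 1. Introduction

Let $X=(X^{(1)},\dots,X^{(p)})$ be a centered normal vector with covariance matrix $\Sigma$ and inverse covariance matrix $C_0$. Its graph joins $i$ and $j$ when the $(i,j)$ entry of $C_0$ is nonzero. The graph is commonly estimated by penalizing the likelihood with the LASSO (Yuan and Lin, 2007; Friedman, Hastie and Tibshirani, 2008), or with SCAD or the adaptive LASSO (Fan and Li, 2001; Zou, 2006; Fan, Feng and Wu, 2009). Each method gives a path of graphs indexed by a tuning parameter $\lambda$.

Gao, Pu, Wu and Xu (2009) showed that, for fixed $p$, BIC finds the true graph on the SCAD and adaptive LASSO paths. Foygel and Drton (2010) and Gao, Pu, Wu and Xu (2012) obtained consistent criteria for growing $p$. High-dimensional guarantees for the paths themselves were given by Lam and Fan (2009), Ravikumar, Wainwright, Raskutti and Yu (2011) and Loh and Wainwright (2017). These guarantees depend on bounds for the variances or the norms of $\Sigma$.

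Such bounds fail for a standard test case, the AR(1) model
$$c_{ii}=1,\qquad c_{i,i+1}=c_{i+1,i}=0.5,\qquad c_{ij}=0\ \text{ otherwise}.\tag{1.1}$$
It was used by Yuan and Lin (2007) and Friedman, Hastie and Tibshirani (2008), and it is Model 1 of Gao et al. (2009). Up to signs it is a random walk bridge, with variances of order $p$. The model is not hard to learn. Bounded degree and partial correlations bounded away from zero allow exact recovery from $O(\log p)$ observations (Misra, Vuffray and Lokhov, 2020). Yet Table 1 of Gao et al. (2009) shows many false edges for every penalty, even with $n=10000$.

Several negative results are known. The graphical LASSO can be inconsistent for selection (Meinshausen, 2008; Heinävaara, Leppä-aho, Corander and Honkela, 2016), and so can tuning by cross validation (Lyu, Tai, Kolar and Aragam, 2024). Two other papers are closer to ours. Kelner, Koehler, Meka and Moitra (2020) identified random walks as natural ill-conditioned models, reported experiments in which the graphical LASSO performs poorly, and gave other algorithms that succeed. Ying, Cardoso and Palomar (2020) proved that a large $L_1$ penalty gives the complete graph when the estimate is constrained to be a Laplacian. To our knowledge, it has not been shown that almost all selected edges can be false along the whole useful part of the ordinary graphical LASSO path.

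We prove this, and we determine how much data is needed to avoid it. For model (1.1) with $n=p^\alpha$, the results are as follows.

1. If $0<\alpha<1$, every LASSO solution that finds a fixed fraction of the true edges has at least $p^{1+\min\{(1-\alpha)/5,\ \alpha/6\}-o(1)}$ edges. This holds simultaneously for all $\lambda$, so it applies to every tuning rule. It also holds for the SCAD iterates.
2. If $\alpha>1$, some LASSO solution contains the true graph and has $p^{1+o(1)}$ edges.
3. If $\alpha>2$, the LASSO solution selected by BIC has $p^{3/2+o(1)}$ edges.
4. The true graph is not on the LASSO path for any $\alpha$. It becomes available at $\alpha=2$ for SCAD, and at $\alpha=2/\gamma$ for the adaptive LASSO with exponent $\gamma<2$.

The first result combines two general facts. A deterministic inequality shows that a large penalty forces high degrees on strongly correlated variables. A counting argument shows that no sparse matrix can match the sample covariance as closely as a small penalty requires. When $p$ is sufficiently larger than $n$, the two ranges of $\lambda$ overlap.

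Section 2.1 defines the estimators. Section 2.2 proves the first result, and Section 2.3 treats standardized data and other fields. Section 2.4 proves the second and third results, and Section 2.5 the fourth. Section 3 compares the theory with published simulations.

## 2.1. Penalized Likelihood and the AR(1) Benchmark

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors. Put $S=n^{-1}\sum_rX_rX_r'$ and $\mathcal L(C)=-\log|C|+\operatorname{tr}(SC)$. For symmetric weights $w_{ij}\ge0$, consider the strictly convex function
$$\mathcal L(C)+\sum_{i\ne j}w_{ij}|c_{ij}|,\qquad C\succ0.\tag{2.1}$$
A matrix $\hat C\succ0$ minimizes it if and only if $W=\hat C^{-1}$ satisfies
$$W=S+\Gamma,\quad \Gamma_{ii}=0,\quad|\Gamma_{ij}|\le w_{ij},\quad \Gamma_{ij}=w_{ij}\operatorname{sign}(\hat c_{ij})\ \text{ if } i\ne j,\ \hat c_{ij}\ne0.\tag{2.2}$$
Multiplying by $\hat C$ and taking traces gives
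$$\operatorname{tr}(S\hat C)+\sum_{i\ne j}w_{ij}|\hat c_{ij}|=p.\tag{2.3}$$

The LASSO estimator $\hat C_\lambda$ has $w_{ij}=\lambda$. The adaptive LASSO has $w_{ij}=\lambda|\tilde c_{ij}|^{-\gamma}$, where $\tilde C=S^{-1}$ and $\gamma>0$ is fixed. Gao et al. (2009) take $\gamma=0.5$.

The SCAD penalty has derivative $p_\lambda'(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$, with $a>2$ fixed. Its stationary points satisfy (2.2) with $w_{ij}=p'_\lambda(|\hat c_{ij}|)$. The *SCAD iterates* start from $\hat C_\lambda$. Each subsequent iterate minimizes (2.1) with the weights $p'_\lambda$ evaluated at the previous one (Fan, Feng and Wu, 2009). Statements about iterates refer to those that exist.

We write $N$ for the number of edges of an estimate and $d_i$ for the degree of vertex $i$. Sensitivity is the fraction of true edges selected. The Matthews correlation coefficient (MCC) is computed over pairs $i<j$ and is set to zero when undefined. Throughout, $p\to\infty$ and $\log p=o(n)$. The letters $c$ and $K$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one.

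Changing the signs of variables does not change any estimated graph. We therefore replace $0.5$ by $-0.5$ in (1.1). Then
$$\Sigma_{ij}=\frac{2i(p+1-j)}{p+1}\quad(i\le j),\qquad \operatorname{var}(X^{(i)}-X^{(j)})\le2|i-j|.\tag{2.4}$$
In particular $0<\Sigma_{ij}\le\Sigma_{ii}$ and $\min(i,p+1-i)\le\Sigma_{ii}\le(p+1)/2$. Moreover, for every $M\le p$ some set $A$ of $M$ variables satisfies
$$\Sigma_{AA}\succeq \frac{p}{8M}I.\tag{2.5}$$
To see this, take $A=\{r,2r,\dots,Mr\}$ with $r=\lfloor(p+1)/(M+1)\rfloor$, and use
$$y'\Sigma_{AA}^{-1}y=\min\{f'C_0f:f_A=y\}.\tag{2.6}$$
Linear interpolation, with $f=0$ at $0$ and from $(M+1)r$ onward, bounds the right side by $2\|y\|^2/r$.

We use two standard probability bounds. Let $\Xi=I-C_0^{1/2}SC_0^{1/2}$ and $\langle U,V\rangle=\operatorname{tr}(UV)$. For a fixed symmetric $U$, the chi-square exponential bound (see Laurent and Massart, 2000) gives
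$$\Pr\big\{\langle\Xi,U\rangle>2\|U\|_F(\sqrt{t/n}+t/n)\big\}\le e^{-t}.\tag{2.7}$$
Hence, with high probability, $|S_{ij}-\Sigma_{ij}|\le K(\Sigma_{ii}\Sigma_{jj}\log p/n)^{1/2}$ for all $i,j$. The sample variances of all differences $X^{(i)}-X^{(j)}$ are likewise $1+o(1)$ times their expectations. Second, an $n\times k$ standard normal matrix has smallest singular value at least $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

## 2.2. Absence of a Sparse Solution when $p$ Exceeds $n$

We begin with large penalties. The first lemma holds for every positive semidefinite $S$ with positive diagonal. For a set $B$ of at least two vertices, define
$$v_B=\max_{i\in B,\,j\le p}|S_{ij}|,\qquad \delta_B=\tfrac12\max_{i,j\in B}(S_{ii}+S_{jj}-2S_{ij}),\qquad\zeta_B=1-\min_{i\in B}S_{ii}/v_B,$$
$$\eta_B=1-\lambda/v_B,\qquad \varepsilon_B=1/|B|+\delta_B/\lambda+\zeta_B .$$
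For a correlation matrix, $v_B=1$, $\zeta_B=0$, and $1-\delta_B$ is the smallest correlation within $B$.

**Lemma 2.1.** *Let $\hat C$ satisfy (2.2) with all $w_{ij}\le\lambda$. Consider disjoint blocks $B$ such that $|B|\ge2$, $\eta_B>0$, and $w_{ij}=\lambda$ whenever $i\in B$ and $j\ne i$. Let $q$ be the number of non-isolated vertices outside the blocks. Then, for an absolute constant $K$,*
$$\sum_B\sum_{i\in B}\frac{\eta_B}{1+d_i}\le K\Big(q+\sum_B\frac{|B|\varepsilon_B}{\eta_B}\Big).$$

*Proof.* We may assume that $\varepsilon_B\le\eta_B/100$ for all blocks. Removing any other block changes $q$ and the left side by at most $|B|\le100|B|\varepsilon_B/\eta_B$.

Let $Y\sim N_p(0,W)$. The regression of $Y_i$ on the other coordinates has coefficients $\beta_{ij}=-\hat c_{ij}/\hat c_{ii}$ and residual variance $\tau_i=1/\hat c_{ii}$. Set $\beta_{ii}=0$, and for $i$ in a block put
$$x_i=\sum_j|\beta_{ij}|,\qquad t_i=\tau_i/\lambda-1>-1.$$
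By (2.2), $\beta_{ij}\Gamma_{ij}=-\lambda|\beta_{ij}|$. We derive four inequalities.

First, each isolated vertex contributes 1 to $\operatorname{tr}(S\hat C)$, and the rest of this trace is nonnegative. Since $\lambda\sum_{j\ne i}|\hat c_{ij}|=x_i/(1+t_i)$, (2.3) gives
$$\sum_B\sum_{i\in B}\Big(\frac{x_i}{1+t_i}-1\Big)\le q.\tag{2.8}$$

Second, let $|B|=\ell$, and predict each $Y_i$, $i\in B$, by the mean of the other coordinates in $B$. Since $\operatorname{var}(Y_i-Y_j)\le2(\delta_B+\lambda)$ within $B$,
$$\sum_{i\in B}\tau_i\le\Big(\frac{\ell}{\ell-1}\Big)^2\frac1{2\ell}\sum_{i,j\in B}\operatorname{var}(Y_i-Y_j)\le\frac{\ell^2}{\ell-1}(\delta_B+\lambda).$$
It follows that
$$\sum_{i\in B}t_i\le2|B|\varepsilon_B.\tag{2.9}$$

Third, $S_{ii}-\tau_i=\sum_j\beta_{ij}W_{ij}\le(v_B-\lambda)x_i$. Dropping the subscript $B$, we obtain
$$y_i:=x_i-1+\{\zeta+(1-\eta)t_i\}/\eta\ge0.\tag{2.10}$$

Fourth, let $z=e_i-\beta_i$, where $\beta_i=(\beta_{ij})_j$. Then $z'Wz=\tau_i$ and $z'Sz\ge0$, so
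$$\tau_i\ge z'\Gamma z\ge2\lambda x_i-\lambda(x_i^2-\|\beta_i\|^2).$$
Together with the Cauchy–Schwarz inequality, this gives
$$\frac{x_i^2}{1+d_i}\le\|\beta_i\|^2\le t_i+(1-x_i)^2.\tag{2.11}$$

We now use (2.8)–(2.10) to show that the right side of (2.11) is small on average. Put $\Phi_i=(y_i+t_i^2/\eta)/(1+t_i)\ge0$. Since $1/(1+t)\le2+4t^2/(1+t)$ and $\zeta\le1/100$,
$$\frac{x_i}{1+t_i}-1=\Phi_i-\frac{t_i}\eta-\frac{\zeta}{\eta(1+t_i)}\ge\frac{\Phi_i}2-\frac{t_i+2\zeta}{\eta}.$$
By (2.8) and (2.9),
$$\sum_i\Phi_i\le2q+8\sum_B|B|\varepsilon_B/\eta_B.\tag{2.12}$$

We claim that
$$\eta/(1+d_i)\le\eta t_i+K(\Phi_i+\zeta).\tag{2.13}$$
If $\Phi_i\ge10^{-4}\eta$, this follows from $t_i>-1$. Otherwise $|t_i|\le0.02\eta$ and $y_i\le2\cdot10^{-4}$, so $|x_i-1|\le y_i+(\zeta+|t_i|)/\eta<1/2$. Then (2.11) gives $1/(1+d_i)\le t_i+K\{t_i^2+(1-x_i)^2\}$, and
$$\eta\{t_i^2+(1-x_i)^2\}\le K(y_i^2+t_i^2/\eta+\zeta^2/\eta)\le K(\Phi_i+\zeta).$$
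This proves (2.13). Summing it and applying (2.9) and (2.12) completes the proof. ∎

For example, suppose that standardized variables fall into groups of size $\ell$ with correlations at least $1-\delta$. Then the harmonic mean of $1+d_i$ is at least $c(1-\lambda)^2\min(\ell,\lambda/\delta)$ for $0<\lambda<1$, whatever the sample size.

The second lemma treats small penalties. It applies to any estimator whose inverse is entrywise close to $S$. We use Warren's (1968) bound in the form given by Alon (1995): $J$ real polynomials of degree at most $d$ in $v\le J$ variables take at most $(8edJ/v)^v$ sign vectors in $\{-1,0,1\}^J$.

**Lemma 2.2.** *Let $A$ be a nonrandom set of $M\to\infty$ variables with $\Sigma_{AA}\succeq\mu I$ and $\max_{i\in A}\Sigma_{ii}\le p^2\mu$. With high probability, every $C\succ0$ such that*
$$\max_{i,j\in A}|(C^{-1})_{ij}-S_{ij}|\le\frac{\mu}{20\sqrt n}$$
*has a number of edges $N$ satisfying $p+N\ge cM\min(M,n)/\log(np)$.*

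*Proof.* Put $h=\mu/(20\sqrt n)$. Split $A$ into $A_1$ and $A_2$, with $|A_1|=\lfloor\min(M,n)/4\rfloor$. Regard $Z=S_{A_2A_1}$ as a point of $\mathbb R^r$, where $r\ge M\min(M,n)/8$. With high probability, $S_{A_1A_1}\succeq\mu I/16$ and all entries of $Z$ are at most $2p^2\mu$ in absolute value.

Given the observations of the variables in $A_1$, the vector $Z$ is normal with covariance $\Sigma_{A_2|A_1}\otimes S_{A_1A_1}/n$, and $\Sigma_{A_2|A_1}\succeq\mu I$. On the event $S_{A_1A_1}\succeq\mu I/16$, a cube of side $3h$ therefore has conditional probability at most
$$\Big(\frac{12h\sqrt n}{\sqrt{2\pi}\,\mu}\Big)^r\le e^{-r}.$$

Tile $\mathbb R^r$ by half-open lattice cubes of side $h$. Fix a set of $N$ edges, and let $C\succ0$ be supported on those edges and the diagonal. Suppose that $(C^{-1})_{A_2A_1}\in[-3p^2\mu,3p^2\mu]^r$. The tile containing this point is determined by the signs of
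$$\operatorname{adj}(C)_{ij}-kh\det C,\qquad i\in A_2,\ j\in A_1,\ k\in\mathbb Z,\ |k|\le3p^2\mu/h+1.$$
These are at most $(np)^5$ polynomials of degree at most $p$ in $p+N$ variables. There are at most $p^{2N}$ edge sets. By Warren's bound, the matrices with at most $N$ edges thus reach at most $(np)^{9(p+N)}$ tiles in this region.

These tiles are nonrandom. The probability that $Z$ is within $h$ of one of them in every coordinate is at most $(np)^{9(p+N)}e^{-r}+o(1)$. Take the largest $N$ with $18(p+N)\log(np)\le r$. If there is no such $N\ge0$, the conclusion is trivial. ∎

The two lemmas meet at the scale
$$\Delta=\min\{(p/n)^{1/5},\ n^{1/6}\}.$$

**Theorem 2.3.** *In model (1.1), suppose that $\Delta/\log p\to\infty$. For each $u\in(0,1)$ there is $c_u>0$ such that the following holds with high probability, simultaneously for all $\lambda>0$. The LASSO estimator, and each of the first $\lfloor\Delta\rfloor$ SCAD iterates, either has sensitivity below $u$ or satisfies*
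$$N\ge c_u\,p\Delta/\log p.$$
*In particular, the supremum of the MCC over all these estimators and all $\lambda$ tends to zero in probability.*

*Proof.* Constants may depend on $u$. Every estimator considered satisfies (2.2) with $w_{ij}\le\lambda$.

Suppose first that $\lambda\le\Delta^2$. Take $M=\lfloor p/(160\Delta^2\sqrt n)\rfloor$ in (2.5) and apply Lemma 2.2. We have
$$M^2\ge\frac{cp^2}{\Delta^4n}\ge cp\Delta,\qquad Mn\ge\frac{cp\sqrt n}{\Delta^2}\ge cp\Delta.\tag{2.14}$$
Hence $p+N\ge cp\Delta/\log p$, which suffices.

Now let $\lambda>\Delta^2$. We work on the event described after (2.7), on which $\max|S_{ij}-\Sigma_{ij}|=o(p/\Delta)$.

By (2.3), at each step at most $p/\lambda^2$ ordered pairs with weight $\lambda$ can have $|\hat c_{ij}|>\lambda$. A pair receives a reduced weight only after this has happened to it. Thus at most $p/\Delta$ vertices are incident to a reduced weight during the first $\lfloor\Delta\rfloor$ steps.

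A vertex with $\max_{j\ne i}|S_{ij}|\le\lambda$ is isolated at every step. Indeed, if its weights equal $\lambda$, setting its off-diagonal entries to zero does not decrease the determinant or increase the rest of (2.1). The assertion follows by uniqueness and induction.

Put $g(i)=\Sigma_{ii}-\lambda$. Since $\Sigma_{ij}\le\Sigma_{ii}$, non-isolated vertices have $g(i)\ge-p/\Delta$. By (2.4),
$$g(i)=g_0-\frac{2\{i-(p+1)/2\}^2}{p+1},\qquad g_0=\frac{p+1}2-\lambda.$$
If the sensitivity is at least $u$, there are at least $u(p-1)$ non-isolated vertices, and so $g_0\ge cp$. Consequently
$$\#\{i:g(i)\ge g_0/2\}\ge cp,\qquad\#\{i:|g(i)|\le y\}\le K(y+1)\quad(y\ge0).\tag{2.15}$$

Partition the vertices into intervals of lengths in $[\ell,2\ell)$, where $\ell=\lceil\Delta\rceil$. Delete the vertices with $g(i)<p/\Delta$ and those incident to a reduced weight. If an interval retains at least half of its vertices, those vertices form a block. By (2.15), $q\le Kp/\Delta$, and all but $Kp/\Delta$ vertices with $g(i)\ge g_0/2$ belong to blocks.

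For $i\in B$, both $v_B$ and $\min_{j\in B}S_{jj}$ equal $\Sigma_{ii}+o(p/\Delta)$. Also $\delta_B\le3\ell$. Hence $v_B-\lambda\ge g(i)/2$, and
$$\eta_B\ge\frac{g(i)}{2p},\qquad\frac{\zeta_B}{\eta_B}\le\frac{p}{\Delta g(i)},\qquad\frac1{|B|}+\frac{\delta_B}\lambda\le\frac K\Delta.$$
By (2.15), the sum of $1/g(i)$ over the blocks is at most $K\log p$. Lemma 2.1 gives
$$\sum_B\sum_{i\in B}\frac{\eta_B}{1+d_i}\le\frac{Kp\log p}\Delta.$$
At least $cp$ of these vertices have $\eta_B\ge c$. The Cauchy–Schwarz inequality yields $p+2N=\sum_i(1+d_i)\ge cp\Delta/\log p$.

Finally, the MCC is at most the geometric mean of the sensitivity and the fraction of selected edges that are true. It is therefore at most $\max\{\sqrt u,K(\log p/\Delta)^{1/2}\}$, and $u$ is arbitrary. ∎

## 2.3. Standardized Variables and Markov Random Fields

The unequal variances in (1.1) are not the cause of the high degrees. In this subsection $\hat C_\lambda$ is the LASSO estimator computed from the sample correlation matrix $\hat R$. We impose two conditions on the population correlation matrix $R$, for some constant $K_1$.

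**(F1)** For each integer $2\le\ell\le\sqrt p$, the variables can be partitioned into blocks of size at least $\ell$ such that $\sum_B|B|\max_{i,j\in B}(1-R_{ij})\le K_1\ell\log p$.

**(F2)** For each integer $M\le p/K_1$, some set $A$ of $M$ variables has $R_{AA}\succeq I/(K_1M)$.

Model (1.1) satisfies (F2) by (2.5). For (F1), use intervals of lengths in $[\ell,2\ell)$. By (2.4), $1-R_{ij}\le K/k$ within the $k$th interval from the nearer end.

A second example is the lattice version of Whittle's (1954) field, a basic model of spatial statistics. Let $p=m^2$ and $C_0=(m^{-2}I+\Lambda)^2$, where $\Lambda$ is the Laplacian of the $m\times m$ torus. Each vertex has degree 12, and the nonzero partial correlations are bounded away from zero. The eigenvalues of $\Sigma$ are of order $m^4/(1+|k|^2)^2$, for integer $k\in(-m/2,m/2]^2$. Fourier inversion gives
$$\Sigma_{00}\asymp p,\qquad\Sigma_{00}-\Sigma_{0x}\le K|x|^2\sum_k\frac{|k|^2}{(1+|k|^2)^2}\le K|x|^2\log p.$$
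Rectangles with sides of order $\sqrt\ell$ give (F1). For (F2), take $M$ sites separated by $r\asymp m/\sqrt M$. Interpolate $y$ in (2.6) by translates of a fixed smooth bump rescaled to radius $r/4$. Then $f'C_0f\le K\|y\|^2/r^2$, as required.

To exclude nearly diagonal fits, we use the average fraction of variance that the fitted model explains:
$$V_\lambda=\frac1p\sum_i(1-1/\hat c_{ii})\in[0,1].$$
Its population value tends to one in both examples.

**Theorem 2.4.** *Assume (F1), (F2) and $\Delta/\log p\to\infty$. With high probability, simultaneously for all $\lambda>0$,*
$$1+\frac{2N}p\ \ge\ c\,(1-\lambda)_+^2\frac{\Delta}{\log p}\ \ge\ \frac c4\,V_\lambda^2\,\frac{\Delta}{\log p}.$$

*Proof.* We may take $\Sigma=R$. For $\lambda\ge1$ the estimator is $I$, so assume $\lambda<1$. With high probability all $S_{ii}$ lie in $[1/2,2]$, and
$$1-\hat R_{ij}\le\frac{S_{ii}+S_{jj}-2S_{ij}}{2(S_{ii}S_{jj})^{1/2}}\le K(1-R_{ij}).$$
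For $\lambda\ge\Delta^2/p$, apply Lemma 2.1 to $\hat R$ with the partition in (F1) and $\ell=\lceil\Delta\rceil$. It gives
$$\sum_i\frac1{1+d_i}\le\frac{K}{(1-\lambda)^2}\Big(\frac p\ell+\frac{\ell\log p}\lambda\Big)\le\frac{Kp\log p}{(1-\lambda)^2\Delta}.$$
The first inequality follows by Cauchy–Schwarz.

For $\lambda<\Delta^2/p$, undo the standardization. This produces a matrix with the same graph whose inverse is within $2\lambda$ of $S$ in every entry. Apply Lemma 2.2 and (F2) with $M=\lfloor p/(40K_1\Delta^2\sqrt n)\rfloor$, and use (2.14).

For the second inequality, (2.10) gives $1-\tau_i\le(1-\lambda)x_i$. Since $\tau_i\le1$, (2.3) gives $\lambda\sum_ix_i\le p$. Hence $V_\lambda\le\min\{1,(1-\lambda)/\lambda\}\le2(1-\lambda)$. ∎

Thus any solution with bounded average degree explains a vanishing fraction of the variance, although the true model has bounded degree and explains almost all of it.

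## 2.4. Overfitting of BIC with LASSO

We return to unstandardized data from (1.1) and let $n$ exceed $p$. We need an upper bound on the number of edges. It comes from Gaussian integration by parts, in analogy with the degrees of freedom identity of Zou, Hastie and Tibshirani (2007). Chetverikov, Liao and Chernozhukov (2021) used that identity to bound model size in regression.

**Lemma 2.5.** *Let $n\ge2p+20$, and let $\hat C$ be the LASSO estimator at a nonrandom $\lambda>0$. Then*
$$\mathbb E\big[(p+N)\,1\{W\preceq2\Sigma,\ W\preceq2S\}\big]\le2n\,\mathbb E\langle\Sigma-S,\hat C\rangle.$$

*Proof.* By (2.3), $\|\hat C\|_{op}\le p\|S^{-1}\|_{op}$. The objective is strongly convex on bounded sets, so $\hat C$ is locally Lipschitz in $S\succ0$. Almost everywhere, its zero entries have zero derivative. On its support, $\Gamma$ is locally constant.

Let $B_1,\dots,B_{p+N}$ be a basis of the symmetric matrices with that support, orthonormal for the inner product $\operatorname{tr}(WBWB')$. Differentiating (2.2) gives, almost everywhere,
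$$d\hat C=-\sum_k\langle B_k,dS\rangle B_k.$$
This derivative has norm at most $\|\hat C\|_{op}^2$, so inverse Wishart moments justify integration by parts.

Write $X_r=\sum_j\xi_{rj}s_j$, where $s_j=\Sigma^{1/2}e_j$ and the $\xi_{rj}$ are standard normal. Then $\partial S/\partial\xi_{rj}=(s_jX_r'+X_rs_j')/n$, and
$$\mathbb E X_r'\hat CX_r=\mathbb E\operatorname{tr}(\Sigma\hat C)-\frac2n\,\mathbb E\sum_{j,k}(s_j'B_kX_r)^2.$$
Averaging over $r$ gives
$$\mathbb E\langle\Sigma-S,\hat C\rangle=\frac2n\,\mathbb E\sum_k\operatorname{tr}(B_k\Sigma B_kS).$$
Each trace is nonnegative, and is at least $1/4$ on the stated event. ∎

Put $L=\log n$ and $\|D\|_\Sigma=\|\Sigma^{1/2}D\Sigma^{1/2}\|_F$. The dual norm is $\|G\|_*=\|C_0^{1/2}GC_0^{1/2}\|_F$. We compare the estimator with
$$C^\circ=(W^\circ)^{-1},\qquad W^\circ=\Sigma+\lambda I-\lambda\mathbf 1\mathbf 1'.$$
Since $\|C_0\|_{op}\le2$ and $\mathbf 1'C_0\mathbf 1=1$,
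$$(1-\lambda)\Sigma\preceq W^\circ\preceq(1+2\lambda)\Sigma.\tag{2.16}$$

**Lemma 2.6.** *Let $p\le m\le p^2$ and $\rho^2=mL^3/n\to0$. Take $\lambda=\lambda_m=K_0Lp/\sqrt{nm}$, where $K_0$ is a sufficiently large absolute constant. With high probability,*
$$\|\hat C_\lambda-C^\circ\|_\Sigma\le K\rho,\qquad|\langle\Sigma-S,\hat C_\lambda-C^\circ\rangle|\le K\rho^2,\tag{2.17}$$
*and every true edge is selected. Moreover, $N=O_P(mL^3)$.*

*Proof.* Note that $\lambda\le K\rho\to0$. Put $b=\lceil\log p\rceil+1$ and $\pi(C)=\sum_{i\ne j}(c_{ij})_+$.

*The reference matrix.* Let $P=(\Sigma+\lambda I)^{-1}=\lambda^{-1}\{I-(I+\lambda C_0)^{-1}\}$. The entries of $(I+\lambda C_0)^{-1}$ and $C_0\mathbf 1$ are nonnegative. Hence $P$ has nonpositive off-diagonal entries, and $P\mathbf 1\ge0$. Also $\mathbf 1'P\mathbf 1\le1$. It follows that
$$C^\circ-P=\frac{\lambda P\mathbf 1\mathbf 1'P}{1-\lambda\mathbf 1'P\mathbf 1}$$
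has nonnegative entries with sum at most $2\lambda$. The series $P=\sum_{k\ge0}(-\lambda)^kC_0^{k+1}$ gives $\sum_{|i-j|>b}|P_{ij}|\le4p(2\lambda)^b\le8\lambda$. Thus
$$\pi(C^\circ)\le2\lambda,\qquad\sum_{|i-j|>b}|c^\circ_{ij}|\le10\lambda.\tag{2.18}$$

*The noise.* We use a hyperbolic cross approximation, a classical device for functions of mixed smoothness. The unit eigenvectors of $\Sigma$ are sine vectors $\psi_k$ with entries at most $K/\sqrt p$ in absolute value. The corresponding eigenvalues are at most $Kp^2/k^2$. Hence $|s_i'\psi_k|\le K\sqrt p/k$.

Let $\mathcal V$ be the span of the symmetric parts of $\psi_k\psi_l'$ for $kl\le m$ and of $s_is_j'$ for $|i-j|\le b$. Its dimension is at most $KmL$. The squared Frobenius distance from the symmetric part of $s_is_j'$ to $\mathcal V$ is at most
$$Kp^2\sum_{k,l\le p,\ kl>m}(kl)^{-2}\le Kp^2L/m.$$
The distance is also at most $\|s_i-s_j\|^2/2\le|i-j|$, because $s_is_i'$ and $s_js_j'$ belong to $\mathcal V$.

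Let $\Xi_1$ be the projection of $\Xi$ on $\mathcal V$, and put $Z=\Sigma^{1/2}(\Xi-\Xi_1)\Sigma^{1/2}$. Apply (2.7) to an orthonormal basis of $\mathcal V$ and to the entries of $Z$, and use the singular value bound. On an event $\mathcal E$ of probability at least $1-n^{-10}$,
$$S\succeq\tfrac34\Sigma,\qquad\|\Xi_1\|_F\le K\rho,\qquad|Z_{ij}|\le F_{ij}:=\varphi(|i-j|),$$
where $\varphi(k)=1\{k>b\}\min\{\lambda/2,Kk\sqrt{L/n}\}$.

Write $C_0=\nabla'\nabla/2$, where $\nabla$ is the difference matrix with zero boundary values. Then $\|F\|_*=\|\nabla F\nabla'\|_F/2$. Up to sign, the interior entries of $\nabla F\nabla'$ are second differences of $\varphi(|\cdot|)$, which vanish off a bounded number of diagonals. The border entries are first differences. Each of these $O(p)$ entries is at most $Kb\sqrt{L/n}$ in absolute value, and the four corners are at most $\lambda$. Hence $\|F\|_*\le K\rho$.

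Put $H=Z+F$ and $G=\Sigma^{1/2}\Xi_1\Sigma^{1/2}-F$. On $\mathcal E$ we have
$$\Sigma-S=G+H,\quad\|G\|_*\le K\rho,\quad0\le H_{ij}\le\lambda,\quad H_{ij}=0\ \text{ for }|i-j|\le b.\tag{2.19}$$

*The estimator.* The LASSO objective equals
$$-\log|C|+\operatorname{tr}(W^\circ C)+2\lambda\pi(C)-\langle\Sigma-S,C\rangle.$$
Let $D=\hat C_\lambda-C^\circ$. Let $\mu_k>-1$ be the eigenvalues of $W^\circ D$, and put $x^2=\sum_k\mu_k^2$. By (2.16), $x\asymp\|D\|_\Sigma$. We have
$$\sum_k\{\mu_k-\log(1+\mu_k)\}=\int_0^1\sum_k\frac{t\mu_k^2}{1+t\mu_k}\,dt\ge x-\log(1+x).\tag{2.20}$$
Comparing the objective at $\hat C_\lambda$ and $C^\circ$, and using (2.18) and (2.19), gives
$$x-\log(1+x)+2\lambda\pi(\hat C_\lambda)\le4\lambda^2+\langle\Sigma-S,D\rangle\le K\rho x+\lambda\pi(\hat C_\lambda)+14\lambda^2.$$
Since $x-\log(1+x)\ge\min(x,x^2)/4$, we obtain $x\le K\rho$ and $\lambda\pi(\hat C_\lambda)\le K\rho^2$. This proves (2.17).

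By (2.16), it also follows that $\|\Sigma^{1/2}\hat C_\lambda\Sigma^{1/2}-I\|_{op}=o(1)$ on $\mathcal E$. Hence $\|\hat C_\lambda-C_0\|_{op}=o(1)$, all true edges are selected, and the event in Lemma 2.5 occurs.

Finally, (2.3) gives $\operatorname{tr}(S\hat C_\lambda)\le p$ and $\operatorname{tr}(\Sigma\hat C_\lambda)\le p\operatorname{tr}(\Sigma S^{-1})$. The last trace is a sum of $p$ variables distributed as $n/\chi^2_{n-p+1}$. Therefore $\mathbb E\langle\Sigma-S,D\rangle^2\le Kp^4$, and
$$\mathbb E\langle\Sigma-S,\hat C_\lambda\rangle=\mathbb E\langle\Sigma-S,D\rangle\le K\rho^2+Kp^2n^{-5}.$$
Lemma 2.5 and Markov's inequality give $N=O_P(n\rho^2)$. ∎

The criterion of Gao et al. (2009) is $\mathrm{BIC}_\lambda=\mathcal L(\hat C_\lambda)+N\log n/n$. Let $N_{\rm BIC}$ be the number of edges at a minimizer over $\lambda\ge0$.

**Theorem 2.7.** *Consider the LASSO in model (1.1).*

*(a) If $p(\log n)^3/n\to0$, then at $\lambda=K_0\sqrt{p/n}\,\log n$ every true edge is selected with high probability, and $N=O_P\{p(\log n)^3\}$.*

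*(b) If $\log n/\log p\to\alpha\in(3/2,\infty)$, then $N_{\rm BIC}\ge cp^{3/2}/(\log n)^6$ with high probability. If $\alpha>2$, then also $N_{\rm BIC}=O_P\{p^{3/2}(\log n)^3\}$.*

*Proof.* Part (a) is Lemma 2.6 with $m=p$.

For (b), define $T(\lambda)=n\{\mathcal L(\hat C_\lambda)-\mathcal L(C_0)\}$. Comparing the objectives at two values of $\lambda$ shows that $T$ is nondecreasing. At $\lambda=\lambda_m$ the eigenvalues of $\Sigma\hat C_\lambda$ are uniformly close to one with high probability. Hence
$$T(\lambda)/n+\langle\Sigma-S,\hat C_\lambda-C_0\rangle\asymp\|\hat C_\lambda-C_0\|_\Sigma^2.$$
By (2.16), $\|C^\circ-C_0\|_\Sigma\asymp\lambda\|I-\mathbf 1\mathbf 1'\|_*\asymp\lambda\sqrt p$. By (2.7), $\langle\Sigma-S,C^\circ-C_0\rangle=O_P(\lambda\sqrt{p/n})=o_P(\lambda^2p)$. Combining these facts with (2.17), we get with high probability
$$cL^2p^3/m-KmL^3\le T(\lambda_m)\le KL^2p^3/m+KmL^3.$$

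Taking $m=p^{3/2}$ gives
$$n\{\min_\lambda\mathrm{BIC}_\lambda-\mathcal L(C_0)\}\le O_P(p^{3/2}L^4).\tag{2.21}$$
Taking $m=p^{3/2}/L^3$ gives $T(\lambda_m)\ge cp^{3/2}L^5$. With high probability, BIC therefore selects a value below $\lambda^*=K_0L^{5/2}p^{1/4}/\sqrt n$. Apply (2.5) and Lemma 2.2 with $M=\lfloor p/(160\sqrt n\lambda^*)\rfloor$. This gives $p+N_{\rm BIC}\ge cM^2/L\ge cp^{3/2}/L^6$.

Now let $\alpha>2$, and fix a graph with $N\ge p^{3/2}$ edges. Consider the space of matrices $\Sigma^{1/2}B\Sigma^{1/2}$, with $B$ symmetric and supported on this graph, the true graph and the diagonal. Its dimension is at most $2N$. Let $y$ be the Frobenius norm of the projection of $\Xi$ on it.

There are at most $\exp\{N(1+\frac12\log p)\}$ such graphs. Each unit sphere has a $1/10$-net with at most $21^{2N}$ points. Apply (2.7) to these nets with $t=N(\frac12\log p+9)=o(n)$, and sum over $N$. With high probability, $y^2\le2.5N\log p/n$ for all these graphs. By (2.20), every $C\succ0$ with such a graph satisfies
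$$n\{\mathcal L(C)-\mathcal L(C_0)\}\ge n\min_{x\ge0}\{x-\log(1+x)-xy\}=n\{y+\log(1-y)\}\ge-\tfrac23NL.$$
Its criterion value is thus at least $\mathcal L(C_0)+NL/(3n)$. Comparison with (2.21) completes the proof. ∎

## 2.5. Exact Recovery with SCAD and Adaptive LASSO

For fixed $p$, SCAD and the adaptive LASSO repair the selection inconsistency of the LASSO. We now find how many observations they need in (1.1).

If $W\succ0$ has a tridiagonal inverse, then for $i<h<j$,
$$W_{ij}=\frac{W_{ih}W_{hj}}{W_{hh}},\qquad(W^{-1})_{k,k+1}=\frac{-W_{k,k+1}}{W_{kk}W_{k+1,k+1}-W_{k,k+1}^2}.\tag{2.22}$$
Conversely, positive definite consecutive $2\times2$ blocks determine such a matrix. Let $\bar W$ be the one that agrees with $S$ on these blocks. It is the maximum likelihood estimate of $\Sigma$ under the true graph.

**Lemma 2.8.** *For $i=\lfloor p/4\rfloor$ and $j=\lfloor3p/4\rfloor$, we have $\bar W_{ij}-S_{ij}=O_P(p/\sqrt n)$. If $(\log p)^2=o(n)$, then with high probability every entry of $\bar W-S$ is at most $Kp\sqrt{\log p/n}$ in absolute value, and $(\bar W^{-1})_{k,k+1}=-1/2+o(1)$ uniformly in $k$.*

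*Proof.* The regression of $X^{(k+1)}$ on the earlier variables has slope $\phi_k=(p-k)/(p+1-k)\ge1/2$ on $X^{(k)}$, and residual variance $2\phi_k$. Put $u_k=S_{k,k+1}/(\phi_kS_{kk})-1$. For any $i<j$,
$$\frac{\bar W_{ij}}{\Sigma_{ij}}=\frac{S_{ii}}{\Sigma_{ii}}\prod_{k=i}^{j-1}(1+u_k).$$
Given the observations of the first $k$ variables, $u_k$ is centered normal with variance at most $4/(nS_{kk})$. Replace it by zero when $S_{kk}<\Sigma_{kk}/2$; with high probability this changes nothing. Then $\sum_{k=i}^{j-1}u_k$ is a sub-Gaussian martingale sum. Its variance parameter and $\mathbb E\sum_{k=i}^{j-1}u_k^2$ are at most
$$\frac8n\sum_{k=i}^{j-1}\frac1{\Sigma_{kk}}\le\frac Kn\min\{p/\Sigma_{ij},\ \log p\}.$$
Expanding the logarithm of the product proves the first claim, and a union bound proves the second.

Finally, $-(\bar W^{-1})_{k,k+1}$ is the fitted slope $\phi_k(1+u_k)$ divided by the fitted residual variance. The latter is distributed as $2\phi_k\chi^2_{n-1}/n$, which gives the last claim. ∎

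Let $\Pi$ be the probability that some stationary point, at some $\lambda\ge0$, has exactly the true graph. No tuning rule or choice among local minimizers can succeed with greater probability.

**Theorem 2.9.** *In model (1.1) the following hold.*

*(a) For the LASSO, $\Pi\to0$, however fast $n$ grows.*

*(b) For SCAD, $\Pi\to0$ if $n=o(p^2)$, and $\Pi\to1$ if $p^2\log p=o(n)$.*

*(c) For the adaptive LASSO with $n\ge2p$, $\Pi\to0$ if $n=o(p^{2/\gamma})$, and $\Pi\to1$ if $p^{2/\gamma}\log p=o(n)$.*

*Proof.* Put $\omega_{ij}=|\tilde c_{ij}|^{-\gamma}$ in (c), and $\omega_{ij}=1$ otherwise. For a pair $J$ of vertices, $n(\tilde C_{JJ})^{-1}$ is Wishart with $n-p+2$ degrees of freedom and scale $((C_0)_{JJ})^{-1}$. Hence in (c), with high probability, $\omega_{ij}\in[c,K]$ on all true edges and $\omega_{ij}\ge c(n/\log p)^{\gamma/2}$ on all other pairs. For any one absent edge, $\omega_{ij}=O_P(n^{\gamma/2})$.

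Suppose that a stationary point has the true graph. With high probability $1\le S_{k,k+1}\le p$ for every $k$. Then (2.2) and (2.22) imply
$$W_{k,k+1}=S_{k,k+1}-w_{k,k+1}>0.\tag{2.23}$$
Since $(S_{11},S_{12},S_{22})\to(2,2,4)$ in probability, we may assume that $w_{12}<3$ and $|\hat c_{12}|<1$. For each of the three penalties, this forces $\lambda\le K$.

Take $i=\lfloor p/4\rfloor$, $h=\lfloor p/2\rfloor$ and $j=\lfloor3p/4\rfloor$. Put
$$Q=S_{ij}-S_{ih}S_{hj}/S_{hh},\qquad\bar\omega=\max(\omega_{ij},\omega_{ih},\omega_{hj}).$$
The three variances are of order $p$, so (2.2) and (2.22) give
$$|Q|\le K\lambda\bar\omega.\tag{2.24}$$
Given $X^{(h)}$, the variables $X^{(i)}$ and $X^{(j)}$ are independent with variances of order $p$. Thus $Q$ is distributed as a constant of order $p/n$ times a sum of $n-1$ independent products of independent standard normals. Hence $p/(\sqrt n|Q|)=O_P(1)$. Together with (2.24) and $\lambda\le K$, this proves the first half of (b).

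For the other two penalties $w_{k,k+1}\ge c\lambda$. By (2.23),
$$W_{ij}=\bar W_{ij}\prod_{k=i}^{j-1}\Big(1-\frac{w_{k,k+1}}{S_{k,k+1}}\Big)\le\bar W_{ij}e^{-c\lambda}.$$
Since $\bar W_{ij}\ge cp$ with high probability and $\lambda\le K$, we obtain
$$c\lambda p\le|\bar W_{ij}-S_{ij}|+\lambda\bar\omega\le\lambda\bar\omega\Big(1+\frac{K|\bar W_{ij}-S_{ij}|}{|Q|}\Big).$$
By (2.24), $\lambda>0$ almost surely. The last factor does not depend on $\lambda$ and is $O_P(1)$ by Lemma 2.8. Exact recovery therefore requires $p\le O_P(\bar\omega)$. This proves (a) and the first half of (c).

For the second half of (b), take $\lambda=1/(4a)$. By Lemma 2.8, with high probability the edge entries of $\bar W^{-1}$ exceed $a\lambda$ in absolute value, and $\max|\bar W_{ij}-S_{ij}|<\lambda$. Thus $\bar W^{-1}$ satisfies (2.2).

For the second half of (c), take a constant $\lambda>0$ so small that $w_{k,k+1}\le1/2$ for all $k$ with high probability. Define $W$ by $W_{kk}=S_{kk}$, (2.23) and (2.22). On every absent edge, $|W_{ij}-S_{ij}|\le2p\le\lambda\omega_{ij}$ with high probability. Again (2.2) holds. ∎

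## 3. Comparison with Simulation Studies

We ran no new simulations. The table below converts the specificities reported for BIC in Table 1 of Gao et al. (2009) into approximate average numbers of edges.

| $p$ | $n$ | True edges | False edges, LASSO | False edges, SCAD | False edges, adaptive | All edges, LASSO | $p^{3/2}$ |
|---|---|---|---|---|---|---|---|
| 35 | 100 | 34 | 171 | 163 | 85 | 205 | 207 |
| 75 | 100 | 74 | 565 | 705 | 359 | 639 | 650 |
| 35 | 10000 | 34 | 157 | 11 | 20 | 191 | 207 |

The size of the LASSO graph hardly changes when $n$ is multiplied by 100, and it grows with $p$ at about the rate in Theorem 2.7(b). This agreement is only suggestive. The theorem gives no constant, and the rows with $n=100$ lie outside its range.

SCAD is about as dense as the LASSO when $n=100$, and improves greatly once $n$ is several times $p^2$. The adaptive LASSO retains about 20 false edges at $n=10000$, which is far below $p^4\approx1.5\times10^6$. Both observations are in line with Theorem 2.9.

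## 4. Conclusion

For strongly correlated Markov models, choosing the tuning parameter well is not enough. A small LASSO penalty creates edges by fitting noise, and a large one creates edges by spreading each regression over many similar variables. On the AR(1) benchmark, a nearly sparse solution first appears when $n$ is about $p$, although $O(\log p)$ observations determine the graph. BIC misses that solution even with many more observations.

Some limitations remain. We have not shown that the exponents $1/5$ and $1/6$ in $\Delta$ are optimal. The statements about SCAD and the adaptive LASSO concern the scale on which the benchmark is defined. Theorem 2.4 does not exclude an accurate graph from an almost diagonal fit at $\lambda=1-o(1)$. Finally, the lower bounds concern the support of the penalized estimate, and do not cover procedures that threshold or test its entries afterwards.
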